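# Step-Sizes Alone Give the Affine Scaling Algorithm, from a Centered Start, an Iteration Bound Independent of $b$ and $c$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an explicit step-size rule under which the superlinear convergence of Dikin's primal affine scaling algorithm becomes a global complexity bound. Consider a solvable linear program with $n$ variables and a starting point near the central path. In exact arithmetic, the algorithm reduces the optimality gap by a factor $\varepsilon$ in
$$\tilde O\big(n^5\ln^2(n\kappa^*)\big)+O\big(n^2\ln\ln(1/\varepsilon)\big)$$
iterations, where $\kappa^*$ is the scaling-invariant circuit imbalance of the constraint matrix. The right-hand side and the cost vector do not enter. More generally, the iteration count lies between $T/n$ and $\tilde O(nT^2)+O(T\ln\ln(1/\varepsilon))$, where $T$ is the straight line complexity for a neighborhood of polynomial width. For other interior starting points, the bounds depend polynomially on the ratios of the components of an optimal solution to those of the start. The rule mixes short steps with the long steps and half steps of Tsuchiya and Monteiro. It uses no centering direction and needs no nondegeneracy assumption.

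## 1 Introduction

Dikin's affine scaling algorithm [7] for linear programming (LP) rescales the current point to the vector of ones and moves against the projected cost vector. The step-size is its only free parameter. Tsuchiya and Muramatsu [18] proved convergence when each step covers a fixed fraction, at most $2/3$, of the distance to the boundary. Mascarenhas [9] showed that the fraction $0.999$ can fail.

Tsuchiya and Monteiro [17] discovered that, near the optimal face, a step of one half acts as a Newton step for a hidden centering problem. Alternating such steps with long ones, they obtained two-step convergence of order $1.3$. Saigal [14] later obtained three-step quadratic convergence. These results are asymptotic and do not say when fast convergence begins. The published polynomial methods that carry the name of affine scaling change the algorithm, for example to a primal-dual direction [11] or to a conic relaxation [13].

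Much more is known about path-following methods. Vavasis and Ye [19] gave one whose complexity depends only on the constraint matrix; see also [4]. Monteiro and Tsuchiya [12] proved that the primal-dual predictor-corrector algorithm reduces the gap by a factor $\varepsilon$ in
$$O\big(n^{3.5}\ln(\bar\chi^*_A+n)+n^2\ln\ln(1/\varepsilon)\big)$$
iterations from a centered start. Here $\bar\chi_A^*\ge\kappa^*$ is a condition number of the matrix. Allamigeon, Dadush, Loho, Natura and Végh [3] gave a layered least squares method that needs $O(\sqrt n\,T\ln n)$ iterations. The *straight line complexity* $T$ counts the linear pieces needed to approximate the coordinates of the central path within a polynomial factor. All these methods return to the central path with a separate direction.

In this paper we show that bounds of both kinds can be reached with Dikin's direction alone. The mechanism of [17] turns out to operate on every long straight part of the path, and not just near the optimal face. Our rule costs $O(n)$ extra operations per iteration and uses no condition number, optimal value or target accuracy. From a centered start it has the following properties.

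- It satisfies the bound displayed in the abstract, whose $\ln\ln$ term is that of [12]. For totally unimodular matrices the bound is $\tilde O(n^5)+O(n^2\ln\ln(1/\varepsilon))$.
- Up to logarithmic factors, it needs at most the square of the bound of [3], plus $O(T\ln\ln(1/\varepsilon))$ iterations.

Theorem 4.5 covers every interior start, with polynomial dependence on a parameter $\Phi$ that is $3n$ for centered starts. We know of no published bound of either kind for the primal affine scaling direction. The analysis also gives a version of Karmarkar's algorithm that is both polynomial and two-step superlinear, as anticipated in the concluding remarks of [17].

Several ingredients have earlier sources. The identity (7) below is a discrete form of the description of affine scaling trajectories in [1], and it averages dual estimates as in Tseng and Luo [16]. Letting centering errors accumulate within a budget is the strategy of [11]. Our test for taking a long step is a primal analogue of the curvature of Sonnevend, Stoer and Zhao [15]. The division of variables into constant and linearly decreasing ones is the polarization of [3], which we treat in logarithmic coordinates in the spirit of [2].

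Section 2 gives the assumptions and the complexity measures. Section 3 studies the search direction along any sequence whose errors are summable. Section 4 defines the rule and proves the main theorems. Two proofs are deferred to Section 5, and Section 6 discusses limitations.

We write $e$ for the vector of ones. Products and quotients of vectors are componentwise, and $X=\operatorname{diag}(x)$. The Euclidean norm and its operator norm are both written $\|\cdot\|$. For an index set $N$, $E_N$ is the coordinate projection onto $N$, and $u_N=E_Nu\in\mathbb R^n$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\tilde O(Y)$ hides a fixed power of $\ln Y$. All arithmetic is exact.

## 2 Affine Scaling Algorithm

Let $A\in\mathbb R^{m\times n}$ with $n\ge2$, and consider
$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0. \tag{1}$$
The following assumptions are in force unless stated otherwise.

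**Assumption 1.** $A$ has rank $m$.

**Assumption 2.** The objective takes more than one value on the feasible region.

**Assumption 3.** A feasible point $x^0>0$ is given.

**Assumption 4.** The optimal value $c^*$ is attained.

Put $W=\ker A$ and $g(x)=c^Tx-c^*$. For feasible $x>0$, let $P(x)$ be the orthogonal projection onto $X^{-1}W$. The *scaled affine scaling direction* and the *dual estimate* are
$$d(x)=P(x)Xc\ne0,\qquad s(x)=d(x)/x\in c+W^\perp .$$
We have
$$g\big(x(e-\alpha d(x))\big)=g(x)-\alpha\|d(x)\|^2,\qquad \|d(x)\|\le g(x). \tag{2}$$
The inequality holds because $\alpha=1/\|d(x)\|$ gives a feasible point.

We write the affine scaling iteration with an auxiliary scalar $t_k$. Set $t_0=1/(2\|d(x^0)\|)$ and, for $\lambda_k\in(0,1)$,
$$p^k=t_kd(x^k),\qquad x^{k+1}=x^k(e-\lambda_kp^k),\qquad t_{k+1}=\frac{t_k}{1-\lambda_k}. \tag{3}$$
The scalar $t_k$ affects only the length of the step. We abbreviate
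$$P_k=P(x^k),\quad g_k=g(x^k),\quad \tau_k=t_kg_k,\quad \sigma_k=\ln(2t_k),\quad \theta_k=\frac{\lambda_k}{1-\lambda_k}.$$

**The starting point.** Fix an optimal solution $x^*$ and a number
$$\Phi\ \ge\ n+\sum_i x_i^*/x_i^0 .$$
The algorithm does not use $\Phi$. If $x^0\ge x^*$, we may take $\Phi=2n$.

Call $x^0$ *centered* if $\sum_i y_i/x_i^0\le2n$ for every feasible $y$ with $c^Ty\le c^Tx^0$. In that case we take $\Phi=3n$. Points of the usual neighborhoods of the central path are centered. Indeed, suppose a dual feasible slack $s$ satisfies $x_i^0s_i\ge s^Tx^0/(2n)$ for all $i$. Then $\sum_i y_i/x_i^0\le 2n\,s^Ty/s^Tx^0\le2n$.

**Straight line complexity.** Let
$$Q=\{y: Ay=b,\ 0\le y\le8\Phi x^0\},\qquad \mu_i(g)=\max\{y_i: y\in Q,\ g(y)\le g\}.$$
Each $\mu_i$ is concave and nondecreasing on $[0,\infty)$ and positive for $g>0$. It is piecewise linear with at most $3^n$ pieces, since $Q$ has at most $3^n$ vertices.

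For $\omega\ge1$ and $0\le\varepsilon<1$, let $T(\omega,\varepsilon)$ be the least total number of pieces of continuous piecewise linear functions $l_1,\dots,l_n$ with
$$\mu_i/\omega\le l_i\le\mu_i\quad\text{on }[\varepsilon g_0,g_0].$$
Thus $n\le T(\omega,\varepsilon)\le n3^n$. For a centered start, the upper bounds in $Q$ are inactive when $g\le g_0$. Then $\mu$ is the primal max central path of [3], and $T$ is the sum of the straight line complexities of its coordinates.

**Circuit imbalance.** A nonzero vector of $W$ with minimal support is called *elementary*. Let $\kappa(A)$ be the largest ratio $|u_j/u_i|$ of two nonzero entries of an elementary vector $u$. Let $\kappa^*$ be the infimum of $\kappa$ over positive rescalings of the columns of $A$ [4]. It equals $1$ for totally unimodular matrices.

Bounds of the following type are known [5, 6]. Section 5 gives a proof that allows for the upper bounds in $Q$.

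**Lemma 2.1.** *For $\omega=4n(n+1)(\kappa^*)^2$ and every $\varepsilon$, we have $T(\omega,\varepsilon)\le n(2n+1)$.*

## 3 Analysis of the Search Direction along the Max Central Path

### 3.1 Preliminary Results

Define
$$\eta_k=\frac1{8(k+4)\ln^2(k+4)} .$$
Then $\sum_{k\ge0}\eta_k\le1/8$ and $\eta_k/2\le\eta_{k+1}\le\eta_k\le1/60$.

Put $\xi^k=\lambda_k\theta_k\,p^k(e-p^k)$. A sequence generated by (3) is *admissible* if every step satisfies
$$\|\xi^k\|_\infty\le\eta_k,\qquad \theta_k(p_i^k-1)\le\tfrac12\quad\text{for all } i. \tag{4}$$
The second condition gives
$$1-\lambda_kp_i^k=(1-\lambda_k)\big(1-\theta_k(p^k_i-1)\big)\ge(1-\lambda_k)/2, \tag{5}$$
so the iterates remain interior. All sequences in this section are admissible.

**Lemma 3.1.** *For all $k$, $\|p^k\|\le\tau_k$ and $\tau_k\ge1/2$.*

**Proof.** From (2) we get $\|p^k\|\le\tau_k$, hence $\tau_0\ge1/2$, and also
$$\tau_{k+1}=\frac{\tau_k-\lambda_k\|p^k\|^2}{1-\lambda_k}.$$
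If $\tau_k\le1$, then $\|p^k\|^2\le\tau_k$, and so $\tau_{k+1}\ge\tau_k$.

In any case, (5) shows that $x^k\big(e-\frac{2\lambda_k}{1+\lambda_k}p^k\big)$ is feasible. Its gap is nonnegative, so $\lambda_k\|p^k\|^2\le\tau_k(1+\lambda_k)/2$. This gives $\tau_{k+1}\ge\tau_k/2$, and the lemma follows by induction. ∎

Define
$$h^k=\frac{e-p^0}{x^0}-\sum_{j=1}^{k}\frac{\xi^{j-1}}{x^j}. \tag{6}$$
For scalars $p$, $\lambda$ and $\theta=\lambda/(1-\lambda)$, we have
$$\frac1{1-\lambda p}=1+\theta p-\frac{\lambda\theta\,p(1-p)}{1-\lambda p}.$$
Therefore $e/x^{k+1}=e/x^k+(t_{k+1}-t_k)s(x^k)-\xi^k/x^{k+1}$. Summing over the steps gives
$$e/x^k-h^k\in t_kc+W^\perp . \tag{7}$$

For $y\ge0$, write $\langle y\rangle_k=\sum_i y_i/x_i^k$.

**Lemma 3.2.** *If $y$ is feasible and $c^Ty\le c^Tx^k$, then*
$$\langle y\rangle_k+t_kc^T(x^k-y)+\tfrac14\langle x^k\rangle_0\le2\big(n+\langle y\rangle_0\big). \tag{8}$$

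**Proof.** We use induction on $k$. Take the inner product of (7) with $y-x^k\in W$. Since $e/2\le e-p^0\le3e/2$, we obtain
$$\begin{aligned}
\langle y\rangle_k+t_kc^T(x^k-y)&=n+(y-x^k)^Th^k\\
&\le n+\tfrac32\langle y\rangle_0-\tfrac12\langle x^k\rangle_0+\sum_{j=1}^k\eta_{j-1}\big(\langle y\rangle_j+\langle x^k\rangle_j\big).
\end{aligned}$$
Let $R=2(n+\langle y\rangle_0)$ and $S=\max\{R,\langle y\rangle_k\}$. The objective decreases along the sequence, so the induction hypothesis applies to both $y$ and $x^k$ at every $j<k$. Consequently
$$\langle y\rangle_j\le S,\qquad \langle x^k\rangle_j\le2\big(n+\langle x^k\rangle_0\big)\qquad(j\le k),$$
the case $j=k$ being trivial.

The left side of (8) is therefore at most $\frac54n+\frac32\langle y\rangle_0+S/8\le\frac78S$. It is also at least $\langle y\rangle_k$. Hence $S=R$, and (8) follows. ∎

**Lemma 3.3.** *For all $j\le k$ and all $i$,*
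$$\tau_k\le2\Phi,\qquad\langle x^k\rangle_0\le8\Phi,\qquad\langle x^k\rangle_j\le18\Phi, \tag{9}$$
$$\exp(-\sigma_k)\le g_k\le4\Phi\exp(-\sigma_k), \tag{10}$$
$$\mu_i(g_k)/(18\Phi^2)\le x_i^k\le\mu_i(g_k). \tag{11}$$

**Proof.** Taking $y=x^*$ in (8) gives the first two bounds in (9). Applying (8) at index $j$ with $y=x^k$ gives the third. Relation (10) restates $1/2\le\tau_k\le2\Phi$.

By (9), $x^k\in Q$, which gives the upper bound in (11). If $y\in Q$ and $g(y)\le g_k$, then (8) gives $y_i/x_i^k\le2(n+8n\Phi)\le18\Phi^2$. This is the lower bound. ∎

### 3.2 Straight Parts of the Path

The next lemma expresses the Newton mechanism of [17] without reference to a face.

**Lemma 3.4.** *Let $q^k=p^k+\theta_kp^k(e-p^k)$. For every index set $N$,*
$$\|p^{k+1}-e_N\|\le\|q^k-e_N\|+\|(I-P_{k+1})e_N\|. \tag{12}$$

**Proof.** We have $q^k=t_{k+1}x^{k+1}s(x^k)$ and $s(x^k)\in c+W^\perp$. Hence $p^{k+1}=P_{k+1}q^k$, and
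$$p^{k+1}-e_N=P_{k+1}(q^k-e_N)-(I-P_{k+1})e_N.$$
Taking norms proves (12). ∎

Note that
$$q_i^k-1=(p_i^k-1)(1-\theta_kp_i^k). \tag{13}$$
For $\lambda_k=1/2$ the right side is $-(p^k_i-1)^2$. Half steps thus contract $p^k-e_N$ quadratically, provided that $p^k$ is small outside $N$ and the last term of (12) is small. The following theorem shows that both conditions hold away from $O(T)$ values of $\sigma$. It is proved in Section 5.

**Theorem 3.5.** *Let $T=T(\omega,\varepsilon)$, $M_0=18\Phi^2\omega$ and $M=32\Phi^3M_0^2$. There is a set $\mathcal C\subset[\sigma_0,\infty)$ with $\sigma_0\in\mathcal C$ and $|\mathcal C|\le4T$ for which the following holds. Call the components of $(\sigma_0,\infty)\setminus\mathcal C$ cells, and put*
$$D(\sigma)=\operatorname{dist}(\sigma,\mathcal C),\qquad \ell_k=M\exp(-D(\sigma_k)).$$
*Each cell has a partition $(N,B)$ of $\{1,\dots,n\}$ such that, whenever $\sigma_k$ lies in the cell and $g_k\ge\varepsilon g_0$:*

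*(a) $\|p_B^k\|\le\ell_k$, $\ \|(I-P_k)e_N\|\le\ell_k$, and $\|E_NP_k-P_kE_N\|\le\ell_k/(2\Phi)$;*

*(b) if $0<H\le D(\sigma_k)$ and $\sigma_j\le\sigma_k-H$, then $x_i^k/x_i^j\le M_0^2\exp(-H)$ for all $i\in N$.*

## 4 A Globally Superlinear Affine Scaling Algorithm

**Algorithm GSA**

**(Step 0)** Given $x^0$, set $t_0=1/(2\|d(x^0)\|)$ and $k=0$.

**(Step 1)** Compute $p^k=t_kd(x^k)$ and $\gamma_k=\|p^k(e-p^k)\|$. If $\gamma_k=0$, return $x^k(e-p^k)$ and stop.

**(Step 2)** Set
$$\lambda_k=\begin{cases}
1-\gamma_k^{1/3}&\text{if $k$ is even and }\gamma_k\le\eta_k^2\quad\text{(predictor)},\\[2pt]
1/2&\text{if $k$ is odd and }\gamma_k\le\eta_k\quad\text{(corrector)},\\[2pt]
\sqrt{\eta_k}\,/\,(1+\|p^k\|_\infty)&\text{otherwise}\quad\text{(short step)}.
\end{cases}$$

**(Step 3)** Compute $x^{k+1}$ and $t_{k+1}$ by (3), increase $k$ by one, and go to Step 1.

If $\gamma_k=0$, then $p^k\in\{0,1\}^n$. The returned point is feasible and complementary to $s(x^k)\ge0$, so it is optimal.

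**Lemma 4.1.** *Algorithm GSA generates an admissible sequence, and for $j<k$,*
$$\sum_{i=j}^{k-1}\sqrt{\eta_i}\le\sqrt{2\Phi}\,\big(2(\sigma_k-\sigma_j)+\ln(4\Phi)\big). \tag{14}$$

**Proof.** Consider a short step, and let $a=\|p^k\|_\infty$. Since $(1+a)(1-\lambda_k)\ge a$,
$$\|\xi^k\|_\infty\le\frac{\lambda_k^2\,a(1+a)}{1-\lambda_k}\le\eta_k .$$
Also $\theta_ka\le2\sqrt{\eta_k}<1/2$.

For a corrector, $\theta_k\gamma_k\le\eta_k$. For a predictor, $\theta_k\gamma_k\le\gamma_k^{2/3}\le\eta_k$. Since $p_i^k-1\le\gamma_k$, both steps satisfy (4).

Every step has $\lambda_i\ge\sqrt{\eta_i}/(1+\|p^i\|)$. By (2), (9) and $\Phi\ge2$,
$$\sigma_{i+1}-\sigma_i+\ln\frac{g_i}{g_{i+1}}\ \ge\ \lambda_i\Big(1+\frac{\|p^i\|^2}{2\Phi}\Big)\ \ge\ \lambda_i\frac{1+\|p^i\|}{\sqrt{2\Phi}}\ \ge\ \sqrt{\frac{\eta_i}{2\Phi}} .$$
Summing and using (10) proves (14). ∎

For the next three lemmas, fix $\omega$, $\varepsilon$ and an index $K\ge1$ such that $x^K$ is an interior iterate with $g_K\ge\varepsilon g_0$. With the notation of Theorem 3.5, set
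$$\eta=\eta_K,\qquad H=\ln(M/\eta^4).$$
The *core* of a cell $(\sigma^-,\sigma^+)$ is the set of indices $k\le K$ with $\sigma^-+H\le\sigma_k\le\sigma^+-H$. These indices are consecutive and satisfy $\ell_k\le\eta^4$. For $k$ in a core, put
$$r_k=\|p^k-e_N\|,$$
where $(N,B)$ is the partition of the cell. Call $k$ *bad* if $r_k>1/4$.

A bad index can occur only if a definite share of the error budget has been spent recently. This limits their number.

**Lemma 4.2.** *The values $\sigma_k$ of all bad indices, in all cores, can be covered by at most $10\Phi$ intervals of length $2H$.*

**Proof.** Let $k$ lie in a core, and put $w=e-x^kh^k$. By (7), $P_kw=p^k$. By (6) and (9),
$$\|w\|\le\|w\|_1\le n+12\Phi+18\Phi/8\le16\Phi.$$
Now
$$p^k-e_N=p_B^k+(E_NP_k-P_kE_N)w-(I-P_k)e_N-P_k(x^kh^k)_N ,$$
so Theorem 3.5(a) gives $r_k\le10\eta^4+\|(x^kh^k)_N\|_1$.

Split (6) according to the iterate $x^j$ in the denominator. The terms with $\sigma_j\le\sigma_k-H$ include the term $j=0$. By Theorem 3.5(b), they contribute at most $2nM_0^2\exp(-H)\le\eta^4$ to the last norm. Applying (9) to the other terms, we get
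$$r_k\le11\eta^4+18\Phi\sum_{j:\ \sigma_k-H<\sigma_j\le\sigma_k}\eta_{j-1}.$$
If $k$ is bad, the sum is therefore at least $1/(80\Phi)$.

Choose a maximal family of bad indices whose values $\sigma_k$ are pairwise at least $H$ apart. Their sums involve disjoint sets of $j$, so the family has at most $10\Phi$ members. By maximality, the value of every bad index is within $H$ of the value of a member. ∎

**Lemma 4.3.** *Let $k$ lie in a core, with $r_k\le1/4$. Then*
$$\tfrac34r_k\le\gamma_k\le\tfrac54r_k. \tag{15}$$

*(a) If step $k$ is a short step or a corrector, and $k+1$ lies in the same core, then*
$$r_{k+1}\le(1-\sqrt\eta/3)\,r_k+4\eta^4 .$$

*(b) If step $k$ is a predictor and $k+2$ lies in the same core, then step $k+1$ is a corrector, and*
$$r_{k+1}\le\tfrac54r_k^{2/3}+\ell_{k+1},\qquad r_{k+2}\le2r_k^{4/3}+9\ell_{k+2}\le\tfrac12r_k+9\eta^4. \tag{16}$$

**Proof.** For each $i$, one of $|p_i^k|$ and $|1-p_i^k|$ equals $|(p^k-e_N)_i|$, and the other lies in $[3/4,5/4]$. This proves (15).

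(a) Here $\theta_k\le1$, so $\|q^k_B\|\le3\|p_B^k\|\le3\ell_k$. By (12), (13) and Theorem 3.5(a),
$$r_{k+1}\le r_k\|(e-\theta_kp^k)_N\|_\infty+3\ell_k+\ell_{k+1}. \tag{17}$$
For a corrector, the norm in (17) is at most $r_k\le1/4$. For a short step, $\frac49\sqrt{\eta_k}\le\theta_k\le2\sqrt{\eta_k}$, so $\sqrt\eta/3\le\theta_kp_i^k\le1$ for $i\in N$. This proves (a).

(b) By (15), $r_k\le\frac43\eta_k^2\le1/2700$. Since $\|q^k-p^k\|=\theta_k\gamma_k\le\gamma_k^{2/3}$, relation (12) gives
$$r_{k+1}\le r_k+\gamma_k^{2/3}+\ell_{k+1}\le\tfrac54r_k^{2/3}+\ell_{k+1}\le0.4\,\eta_k .$$
Applying (15) at $k+1$ gives $\gamma_{k+1}\le\eta_k/2\le\eta_{k+1}$. As $k+1$ is odd, step $k+1$ is a corrector. Then (17) yields
$$r_{k+2}\le r_{k+1}^2+3\ell_{k+1}+\ell_{k+2}\le2r_k^{4/3}+4\ell_{k+1}+\ell_{k+2}.$$
Finally, $\sigma_{k+2}-\sigma_{k+1}=\ln2$ implies $\ell_{k+1}\le2\ell_{k+2}$, and $2r_k^{1/3}<1/2$. ∎

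**Lemma 4.4.** *Let $j$ be the first index of a core that is not bad. Apart from $O(H/\sqrt\eta)$ of them, the indices $k\ge j$ of this core form a single run of predictor-corrector pairs. Each pair starts with $r_k\le\eta^2/2$, and the run continues as long as $k+2$ lies in the core. It contains $O(\ln(2+\sigma_K-\sigma_0))$ pairs.*

**Proof.** *(I) Entering the run.* Starting at $j$, group the steps into moves. A move is a predictor together with the next step, or else a single step. We consider only moves that end in the core, which leaves out at most two indices.

By Lemma 4.3, a move takes $r\le1/4$ to at most $(1-\sqrt\eta/3)r+9\eta^4\le1/4$. After $i$ moves,
$$r\le\tfrac14\exp(-i\sqrt\eta/3)+27\eta^{7/2}.$$
This is at most $\eta^2/2$ once $i\ge6\ln(1/\eta)/\sqrt\eta$, a threshold that is $O(H/\sqrt\eta)$. From then on, (15) gives $\gamma_k\le\eta^2\le\eta_k^2$ at the start of every move. After at most one more corrector, every move is a predictor-corrector pair. If such pairs occur, let $s$ be the index at which the first one starts.

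*(II) An invariant.* Let the cell be $(\sigma^-,\sigma^+)$, and put
$$\Delta_k=\min\{\sigma_k-\sigma_s,\ \sigma^+-H-\sigma_k\}\ge0 .$$
Then $D(\sigma_k)\ge H+\Delta_k$, so $\ell_k\le\eta^4\exp(-\Delta_k)$. We claim that
$$r_k\exp(\Delta_k/2)\le\eta^2/2 \tag{18}$$
for all even $k\ge s$ in the core. This holds at $k=s$. Over one pair,
$$\sigma_{k+2}-\sigma_k=\ln2+\tfrac13\ln(1/\gamma_k). \tag{19}$$
Together with (15), this gives $\exp((\Delta_{k+2}-\Delta_k)/2)\le\frac32r_k^{-1/6}$. By (16),
$$r_{k+2}\exp(\Delta_{k+2}/2)\le3r_k^{1/6}\cdot r_k\exp(\Delta_k/2)+9\eta^4 .$$
If (18) holds at $k$, then $r_k\le1/7200$ and $3r_k^{1/6}<0.7$. The right side is then at most $\eta^2/2$, proving the claim.

*(III) Counting the pairs.* From (15), (18) and (19),
$$\sigma_{k+2}-\sigma_k\ge1+\Delta_k/6 .$$
Let $L=\sigma_K-\sigma_0$. A pair with $\Delta_k=\sigma_k-\sigma_s$ multiplies $6+\sigma_k-\sigma_s$ by at least $7/6$. This quantity never decreases and stays in $[6,6+L]$.

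Every other pair multiplies $6+\sigma^+-H-\sigma_k$ by at most $5/6$. This quantity never increases, stays at least $6$, and is at most $6+L$ at the first such pair. Each kind of pair therefore occurs $O(\ln(2+L))$ times. ∎

We can now prove the main theorem. Let $K(\varepsilon)$ be the number of iterations that Algorithm GSA takes to reach a gap below $\varepsilon g_0$.

**Theorem 4.5.** *Under Assumptions 1–4, let $0<\varepsilon\le1/16$ and $\omega\ge1$. Put*
$$T=T(\omega,\varepsilon),\qquad \Lambda=\sqrt\Phi\,(T+\Phi)\ln(\Phi T\omega).$$
*Then*
$$K(\varepsilon)=O\big(\Lambda^2\ln^2\Lambda+T\ln\ln(1/\varepsilon)\big). \tag{20}$$
*The same run also satisfies*
$$\frac{T(18\Phi^2,\varepsilon)}{n}\ \le\ K(\varepsilon)=\tilde O\big(\Phi\ln^2(\Phi/\varepsilon)\big). \tag{21}$$

**Proof.** Let $K$ be any index as fixed before Lemma 4.2. By (10), $\sigma_K-\sigma_0\le\ln(4\Phi/\varepsilon)$. Hence (14) gives $K\sqrt{\eta_K}\le3\sqrt{2\Phi}\ln(4\Phi/\varepsilon)$, which proves the upper bound in (21).

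Also by (14), an interval of length $2H$ contains $O(\sqrt\Phi\,H/\sqrt\eta)$ of the values $\sigma_0,\dots,\sigma_K$. The indices outside the cores are covered by $4T$ such intervals, centered at the points of $\mathcal C$. The bad indices are covered by $10\Phi$ more. Lemma 4.4 counts the remaining indices in each of the at most $4T$ cores. Since $\ln(2+\sigma_K-\sigma_0)\le H+\ln\ln(1/\varepsilon)$, there is an absolute constant $C$ with
$$K\le C\sqrt\Phi\,(T+\Phi)\,H/\sqrt\eta+C\,T\ln\ln(1/\varepsilon).$$

If the second term is the larger, we are done. Otherwise put $K'=K+4$. Since $H=O(\ln(\Phi\omega K'))$ and $1/\sqrt\eta=\sqrt{8K'}\ln K'$, we have
$$\sqrt{K'}=O\big(\sqrt\Phi\,(T+\Phi)\ln(\Phi\omega K')\ln K'\big). \tag{22}$$
In particular $\sqrt{K'}=O(\Lambda\ln^2K')$, so $\ln K'=O(\ln\Lambda)=O(\ln(\Phi T\omega))$. Substituting into (22) gives $\sqrt{K'}=O(\Lambda\ln\Lambda)$. This proves (20).

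For the lower bound, observe that shortening a step preserves (4). Every point with positive gap on the polygon through the iterates is thus the last point of an admissible sequence, and so it satisfies (11). As functions of the gap, the $n$ coordinates of this polygon have at most $K(\varepsilon)$ pieces each on $[\varepsilon g_0,g_0]$. Hence $T(18\Phi^2,\varepsilon)\le nK(\varepsilon)$. ∎

The rule also retains the limiting behavior found in [17].

**Theorem 4.6.** *Under Assumptions 1–4, suppose Algorithm GSA does not stop. Then $g_k\to0$ and*
$$\liminf_{k\to\infty}\frac{\ln g_{k+2}}{\ln g_k}\ge\frac43 .$$
*Moreover, $x^k$ converges to a relative interior point of the optimal face, and $s(x^k)$ converges to the analytic center of the dual optimal face.*

**Proof.** Constants in this proof may depend on the problem. Since $\sum\sqrt{\eta_k}=\infty$, (14) gives $\sigma_k\to\infty$, so $g_k\to0$. Apply Theorem 3.5 with $\omega=1$ and $\varepsilon=0$. All but finitely many $\sigma_k$ lie in the unbounded cell, where $\ell_k=O(\exp(-\sigma_k))$. Let $(N,B)$ be its partition.

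By the count in the preceding proof, only $O(\sqrt K\ln^2K)=o(K)$ indices up to $K$ lie outside the run that Lemma 4.4 provides in this cell. Take $K=k+2$ with $k$ even and large. Then steps $k$ and $k+1$ form a pair, (16) and (19) hold, and $r_k\le\eta_{k+2}^2/2$.

For such $k$, put $\nu_k=\ln(1/r_k)$. Then
$$\sigma_{k+2}=\sigma_k+\nu_k/3+O(1),\qquad \nu_{k+2}\ge\min\{4\nu_k/3,\ \sigma_{k+2}\}-O(1).$$
It follows that $\sigma_{k+2}-\nu_{k+2}\le\max\{\sigma_k-\nu_k,0\}+O(1)$, so $\nu_k\ge\sigma_k-O(k)$. Since $\nu_k\to\infty$, we also have $\sigma_k/k\to\infty$. Hence
$$\nu_k\ge(1-o(1))\sigma_k,\qquad \sigma_{k+2}\ge(4/3-o(1))\sigma_k .$$
For large odd $k$ we have $\sigma_k=\sigma_{k+1}-\ln2$, so the last inequality holds for both parities. By (10), this is the asserted order.

These estimates and (16) show that $\sum\ell_k$ and $\sum\theta_kr_k$ converge. For $i\in B$, step $k$ multiplies $x_i$ by $1-\lambda_kp_i^k$, where $|p_i^k|\le\ell_k$. For $i\in N$, it multiplies $tx_i$ by $1-\theta_k(p_i^k-1)$. Thus $x^k\to\bar x$ with support $B$, and $t_kx_i^k\to v_i>0$ for $i\in N$.

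Consequently $s(x^k)=p^k/(t_kx^k)\to\bar s$, where $\bar s_B=0$ and $\bar s_i=1/v_i$ for $i\in N$. The pair $(\bar x,\bar s)$ is feasible and strictly complementary. Finally, $A(t_kx_N^k)=t_kA(\bar x-x^k)_B$, so $Av_N$ lies in the span of the columns indexed by $B$. This is the condition for $\bar s$ to maximize $\sum_{i\in N}\ln s_i$ on the dual optimal face. ∎

We turn to consequences of Theorem 4.5.

**Corollary 4.7.** *Suppose $\Phi=O(n)$, as holds when $x^0$ is centered or $x^0\ge x^*$. Then, for $0<\varepsilon\le1/16$,*
$$K(\varepsilon)=\tilde O\big(n^5\ln^2(n\kappa^*)\big)+O\big(n^2\ln\ln(1/\varepsilon)\big).$$
*Moreover, for every $\omega\ge1$ and $T=T(\omega,\varepsilon)$,*
$$K(\varepsilon)=\tilde O\big(nT^2\ln^2(n\omega)\big)+O\big(T\ln\ln(1/\varepsilon)\big).$$

**Proof.** The second bound follows from (20) and $T\ge n$. The first then follows from Lemma 2.1. ∎

For a centered start, the first term of the second bound is, up to logarithms, the square of the bound in [3, Theorem 1.4]. Since $T\le n3^n$, every LP then admits a bound $f(n)\ln\ln(1/\varepsilon)$ with $f$ independent of all data. For minimum-cost generalized flow, $T$ and $\ln\omega$ can be taken polynomial in $n$ [5], so $f$ is a polynomial for that class.

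For integer data, a suitable start can always be arranged.

**Corollary 4.8.** *Let (1) have integer data of input length $L$ and satisfy only Assumptions 1 and 4. It can be solved by one run of Algorithm GSA on an auxiliary problem, followed by the standard rounding to a vertex. The run takes*
$$\tilde O\big(n^5\ln^2(n\kappa^*)\big)+O(n^2\ln L)$$
*iterations.*

**Proof.** We use a simplified form of the big-$M$ problem of [19]:
$$\text{minimize } c^Tx+Ue^Tx'\quad\text{subject to } Ax-Ax'=b,\quad x,x'\ge0 .$$
Let $\tilde x$ be any basic solution of $Ax=b$, and let $x^*,y^*$ be basic primal and dual optimal solutions of (1). By Cramer's rule, an integer $U=2^{O(L)}$ chosen from $L$ alone exceeds $\|\tilde x\|_\infty+\|x^*\|_\infty+\|A^Ty^*\|_\infty$.

Then $y^*$ remains dual feasible, $(x^*,0)$ is optimal, and every optimal solution has $x'=0$. The start $(Ue+\tilde x,\,Ue)$ is interior and dominates $(x^*,0)$. So Assumptions 1–4 hold for the auxiliary problem, with $\Phi=3n$.

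Appending negated copies of the columns does not increase $\kappa^*$. The initial gap is $2^{O(L)}$, while every nonoptimal vertex has gap at least $2^{-O(L)}$. Thus $\varepsilon=2^{-O(L)}$ suffices for rounding, and Corollary 4.7 applies. ∎

**Corollary 4.9.** *Consider Karmarkar's problem [8], $\min\{c^Tx: Ax=0,\ e^Tx=n,\ x\ge0\}$, where $A$ has full row rank, $Ae=0$, $c^Te>0$ and the optimal value is zero. Run Algorithm GSA from $e$ without the constraint $e^Tx=n$. Then the points $nx^k/e^Tx^k$ are iterates of Karmarkar's algorithm for suitable positive step-sizes. Their objective values obey the upper bound in (21) with $\Phi=n$, the first bound of Corollary 4.7, and the order in Theorem 4.6.*

**Proof.** In the scaled space, Karmarkar's direction is a positive multiple of $-(d-(e^Td/n)e)$. If $e-\alpha d>0$, then $1-\alpha e^Td/n>0$, and $e-\alpha d$ is a positive multiple of
$$e-\frac{\alpha}{1-\alpha e^Td/n}\Big(d-\frac{e^Td}{n}e\Big).$$
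This is the well-known equivalence of the two iterations.

The origin is optimal for the homogeneous problem, so we may take $\Phi=n$. Let $y$ be optimal with $e^Ty=n$. By (8), $\langle y\rangle_k\le4n$, so $\max_ix_i^k\ge1/4$. With (9), this gives $1/4\le e^Tx^k\le8n$. By shortening the last step and passing to the limit, the same holds for a point returned in Step 1. The normalized objective value therefore lies between $g_k/8$ and $4ng_k$, and replacing $\varepsilon$ by $\varepsilon/(4n)$ leaves the stated bounds unchanged. ∎

## 5 Technical Lemmas

This section proves Theorem 3.5 and Lemma 2.1. Both proofs use the following observation. Suppose a positive function $\varphi$ on $(0,\infty)$ is built by maxima and minima from $a$ constants and $a'$ functions of the form $\beta g$, all nonnegative. Then $\varphi$ is nondecreasing and $\varphi(g)/g$ is nonincreasing. Each of the given functions therefore agrees with $\varphi$ on at most one interval, so $\varphi$ has at most $a+a'$ pieces.

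**Lemma 5.1.** *Let $T=T(\omega,\varepsilon)$. There are continuous piecewise linear functions $f_1,\dots,f_n$ on $\mathbb R$, with slopes in $\{0,-1\}$ and at most $2T-n$ breakpoints in total, such that every admissible sequence satisfies*
$$|\ln x_i^k-f_i(\sigma_k)|\le\ln M_0\qquad\text{whenever }g_k\ge\varepsilon g_0 .$$

**Proof.** Take functions $l_i$ as in the definition of $T$, with $T_i$ pieces each. Over each piece of $l_i$, take the chord $\alpha_j+\beta_jg$ of $\mu_i$. Since $\mu_i$ is concave, nondecreasing and nonnegative, $\alpha_j,\beta_j\ge0$.

On $[\varepsilon g_0,g_0]$, the resulting interpolant equals $\min_j(\alpha_j+\beta_jg)$ and lies between $l_i$ and $\mu_i$. Hence
$$\varphi_i(g)=\min_j\max\{\alpha_j,\beta_jg\}$$
satisfies $\mu_i/(2\omega)\le\varphi_i\le\mu_i$ there. It has at most $2T_i$ pieces on $(0,\infty)$.

Put $f_i(\sigma)=\ln\varphi_i(\exp(-\sigma))$. By (10), (11) and the two monotonicity properties of $\varphi_i$,
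$$\frac1{18\Phi^2}\le\frac{x_i^k}{\varphi_i(\exp(-\sigma_k))}\le8\Phi\omega .$$
Both bounds are within a factor $M_0$ of one. ∎

We now add a coordinate $z_0$ for the gap and a homogenizing coordinate $z_{n+1}$. Let $\hat A$ be the matrix of the system
$$Ay-bz_{n+1}=0,\qquad c^Ty-c^*z_{n+1}-z_0=0$$
in the unknown $z=(z_0,y,z_{n+1})$. It has full row rank $m+1$, and $z^k=(g_k,x^k,1)$ lies in its kernel. Set $f_0(\sigma)=-\sigma$ and $f_{n+1}=0$. By Lemma 5.1 and (10), whenever $g_k\ge\varepsilon g_0$,
$$|\ln z_i^k-f_i(\sigma_k)|\le\ln M_0,\qquad i=0,\dots,n+1. \tag{23}$$

For each column basis $J$ of $\hat A$, define
$$F_J(\sigma)=\ln|\det\hat A_J|+\sum_{i\in J}f_i(\sigma),\qquad F=\max_JF_J .$$
Let $\mathcal C$ consist of $\sigma_0$ and all breakpoints of $f_1,\dots,f_n,F$ that exceed $\sigma_0$.

**Lemma 5.2.** *$|\mathcal C|\le4T$.*

**Proof.** Let $S\le2T-n$ be the total number of breakpoints of the $f_i$. The slopes of $F$ are integers between $-(m+1)$ and $0$.

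Suppose exactly $r\ge0$ of the $f_i$ have a breakpoint at $\sigma$. Choose $J$ with $F=F_J$ just to the left of $\sigma$. Since $F(\sigma)=F_J(\sigma)$ and $F\ge F_J$,
$$F'(\sigma+)\ge F_J'(\sigma+)\ge F'(\sigma-)-r .$$
The downward jumps of $F'$ thus total at most $S$, and they occur only at breakpoints of the $f_i$. The upward jumps total at most $S+m+1$, and each is at least one. Therefore $|\mathcal C|\le2S+m+2\le4T$. ∎

**Proof of Theorem 3.5.** Fix a cell. Divide $\{0,\dots,n+1\}$ into two classes according to the slope of $f_i$ on the cell. Write the class of slope $-1$ as $\{0\}\cup N$ and the class of slope $0$ as $B\cup\{n+1\}$.

For (b), let $i\in N$. The function $f_i$ has slope $-1$ on $(\sigma_k-H,\sigma_k)$ and is nonincreasing everywhere. Hence $f_i(\sigma_k)-f_i(\sigma_j)\le-H$, and (23) gives the assertion.

We prove (a) in three parts, dropping the index $k$.

*(I) The scaled tableau nearly splits.* On the cell, $F$ and all $F_J$ are affine. A basis $J$ that attains the maximum at one point of the cell therefore attains it throughout. Let $(\alpha_{ij})=\hat A_J^{-1}\hat A$, with rows indexed by $i\in J$.

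Suppose $i$ and $j$ belong to different classes and $\alpha_{ij}\ne0$. Then $j\notin J$, the set $J'=(J\setminus\{i\})\cup\{j\}$ is a basis, and
$$\ln|\alpha_{ij}|+f_j-f_i=F_{J'}-F_J\le0$$
on the cell. This function has slope $\pm1$, so its value at $\sigma$ is at most $-D(\sigma)$. With $\bar\alpha_{ij}=\alpha_{ij}z_j/z_i$, relation (23) gives
$$|\bar\alpha_{ij}|\le\delta:=M_0^2\exp(-D(\sigma))\qquad\text{for $i,j$ in different classes.} \tag{24}$$

*(II) Truncating a kernel vector.* Let
$$V=\{v: zv\in\ker\hat A\}=\Big\{v:\ \sum_j\bar\alpha_{ij}v_j=0\ \text{ for all } i\in J\Big\}.$$
The vector of ones belongs to $V$. The elements of $V$ with last coordinate zero are exactly the vectors $(p^Tu/\tau,\,u,\,0)$ with $Pu=u$.

Take $v=(v_0,u,v_{n+1})\in V$, and let $v'=(v_0,u_N,0)$. Up to sign, the residual of $v'$ in row $i$ is the sum of $\bar\alpha_{ij}v_j$ over the class not containing $i$. By (24), its absolute value is at most $\delta\|v\|_1\le2n\delta\|v\|_\infty$.

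Subtract these residuals from the corresponding coordinates $i\in J$ of $v'$. The result lies in $V$. Then subtract the multiple of the vector of ones that makes the last coordinate zero. We obtain a vector $u'=Pu'$ with
$$\|u'-u_N\|_\infty\le4n\delta\|v\|_\infty,\qquad |p^Tu'/\tau-v_0|\le4n\delta\|v\|_\infty .$$
Put $\zeta=8\Phi^2\delta=\ell/(4\Phi)$. Since $\|p\|\le\tau$ and $n\le\Phi$, it follows that
$$\|(I-P)u_N\|\le\zeta\|v\|_\infty,\qquad |p^Tu_N-\tau v_0|\le\zeta\tau\|v\|_\infty . \tag{25}$$

*(III) The three estimates.* Taking $v$ to be the vector of ones gives $\|(I-P)e_N\|\le\zeta\le\ell$.

Next let $Pu=u$ and $v=(p^Tu/\tau,u,0)$. Then $\|v\|_\infty\le\|u\|$, and (25) becomes
$$\|(I-P)u_N\|\le\zeta\|u\|,\qquad|p^Tu_B|\le\zeta\tau\|u\|. \tag{26}$$
The first inequality says that $G=(I-P)E_NP$ has norm at most $\zeta$. Since $E_NP-PE_N=G-G^T$, the commutator has norm at most $2\zeta=\ell/(2\Phi)$.

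Taking $u=p$ in the first inequality of (26) gives $\|(I-P)p_B\|=\|(I-P)p_N\|\le\zeta\tau$. Taking $u=Pp_B$ in the second gives $\|Pp_B\|^2\le\zeta\tau\|Pp_B\|$. Hence $\|p_B\|\le2\zeta\tau\le4\Phi\zeta=\ell$. ∎

**Proof of Lemma 2.1.** Rescaling the variables multiplies each $\mu_i$ by a constant, so we may assume $\kappa:=\kappa(A)\le2\kappa^*$. Let $s^*$ be an optimal dual slack. Then $g(y)=(s^*)^Ty$ for feasible $y$.

Fix $i$. Let $\mathcal U$ be the finite set of elementary vectors $u$ with $u_i=1$ and with $u_j\ge0$ whenever $x_j^*=0$. For $u\in\mathcal U$, let $\beta_u=\max\{\beta: x^*+\beta u\in Q\}$. With the convention $g/0=\infty$, put
$$\psi(g)=\max\Big\{x_i^*,\ \max_{u\in\mathcal U}\min\big\{\beta_u,\ g/(s^*)^Tu\big\}\Big\}.$$
Clearly $\psi\le\mu_i$.

Conversely, let $y\in Q$ with $g(y)\le g$. Write $y-x^*$ as a sum of at most $n$ elementary vectors $u^l$ that conform to it in sign. Each $x^*+u^l$ lies componentwise between $x^*$ and $y$, so it belongs to $Q$. The gaps of these points are nonnegative and sum to $g(y)$. Hence $u_i^l\le\psi(g)$ for every $l$, and $\mu_i\le(n+1)\psi$.

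For $u\in\mathcal U$, let $a_u=\max\{s_j^*:u_j\ne0\}$. By complementarity, every term of $(s^*)^Tu$ is nonnegative. Therefore $a_u/\kappa\le(s^*)^Tu\le n\kappa a_u$. Define $\varphi$ as $\psi$ was defined, with $a_u$ in place of $(s^*)^Tu$. Then
$$\varphi/(n\kappa)\le\mu_i\le(n+1)\kappa\,\varphi .$$
The numbers $a_u$ take at most $n$ values, and for each value only the largest $\beta_u$ matters. Thus $\varphi$ has at most $2n+1$ pieces, and $l_i=\varphi/(n\kappa)$ is the required approximation. ∎

## 6 Concluding Remarks

The square in (20) has a definite source. Half steps correct the variables that are decreasing, but our analysis never recovers errors made in the constant ones. These errors are quadratic in the step length, so keeping their sum bounded limits the $k$th short step to about $k^{-1/2}$. Whether another rule has complexity linear in $T$ is left open.

The bounds count iterations in exact arithmetic and contain $\ln\ln(1/\varepsilon)$, so they are not strongly polynomial. They also depend polynomially on $\Phi$, which can be exponentially large for a start near the boundary. Some dependence on the start is to be expected from the trajectories of Megiddo and Shub [10]. Nothing is asserted about the fixed-fraction rules used in practice.

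Finally, the asymptotic order $4/3$ is not a record; compare [14]. The exponent $1/3$ in the predictor was chosen so that a single half step restores the invariant (18) throughout a cell, including the approach to the next bend. It would be interesting to know how high an order is compatible with the global bound (20).
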